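# Acyclic Subgraphs and the Price of Change Points in Bandits with Directed Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Hu, and Zhang (2021) study stochastic bandits with graph feedback over $T$ rounds and $L$ stationary segments, and identify $\tilde O(\sqrt{\alpha LT})$ as the target dynamic regret, where $\alpha$ is the independence number. We determine what the $\tilde O$ must hide on directed graphs. For every non-complete graph on $K$ arms, every $L\ge2$, and sufficiently large $T/L$, the minimax regret is $\sqrt{\beta LT}$ up to a factor $O(\sqrt{\log K})$, where $\beta$ is the size of a largest induced acyclic subgraph. A single change point thus replaces $\alpha$ by $\beta$, which can equal $K$ when $\alpha=1$. If also $K\ge\alpha^2$ and $T/L\ge(\alpha\log eK)^2$, the worst case over graphs with these parameters is, up to universal constants,

$$\sqrt{mLT\log(eK/m)},\qquad m=\min\{\beta,\ \alpha\lceil\log(T/L)\rceil\}.$$

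The lower bounds hold even when $L$ is known. The matching algorithm uses $L$ and the graph.

## 1 Introduction

In bandits with graph feedback, playing an arm also reveals the rewards of its out-neighbors in a graph (Mannor and Shamir 2011). With stationary rewards, the direction of the edges matters little. At long horizons the minimax regret is $\sqrt{\alpha T}$ up to powers of $\log K$, whether or not the graph is directed (Alon et al. 2017; Zimmert and Lattimore 2019).

Lu, Hu, and Zhang (2021) extended this model to rewards with $L$ stationary segments. Their algorithm ASG has dynamic regret $O(\sqrt{\theta LT\log(KT)})$ on undirected graphs, where $\theta$ is the clique covering number. Their algorithm SEASIDE knows $L$ and attains $\sqrt{\alpha LT}$ up to gap-dependent and logarithmic factors, with one more logarithm when the graph is directed. They regard these rates as optimal up to logarithms, and ask for a parameter-free algorithm that depends on $\alpha$ on directed graphs.

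The extra logarithm looks like an artifact of the analysis. We show that directed graphs really are harder, because change points bring in a different graph parameter. The basic example is one-sided feedback: the graph $\mathsf T_K$ in which arm $u$ observes arms $1,\dots,u$. It has $\alpha=1$ and acyclic number $\beta=K$. A learner who is told the change times has regret $O(\sqrt{LT\log K})$ on this graph. Without that information, for $L\ge2$ and $T/L\ge\log^2(eK)$, we prove that the minimax regret is

$$\Theta\big(\sqrt{KLT}\big)\ \text{ if }K\le D,\qquad \Theta\Big(\sqrt{LTD\log(eK/D)}\Big)\ \text{ if }K\ge D,$$

where $D=\lceil\log(T/L)\rceil$. In the first regime, the classical lower bound for bandits without side observations survives, although every pair of arms is joined by an edge. In the second, taking $K=\lceil T/L\rceil$ gives regret of order $\sqrt{LT}\log(T/L)$.

As a warm-up, we prove a lower bound for every graph, which reaches $\Omega(\sqrt{(\beta-1)LT})$ once $L\ge2$ and $T/L\ge\beta4^\beta$. We then construct graphs on which a second logarithm is necessary. Finally, we give an algorithm, PATROL, that matches this construction up to a universal constant when $K\ge\alpha^2$.

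These results are consistent with $\tilde O(\sqrt{\alpha LT})$ upper bounds. They show how far such bounds can be improved. In particular, no algorithm can guarantee $O(\sqrt{\alpha LT\log(KT)})$ on all directed graphs, even if it knows $L$.

## 2 Related Work

For switching bandits without side observations, Auer et al. (2002) obtained $\tilde O(\sqrt{KLT})$ regret with known $L$. The need to know $L$ was removed by Auer, Gajane, and Ortner (2019), by the reduction of Wei and Luo (2021), and, for oblivious adversarial rewards, by Zhang (2026). Our lower bounds start from the idea of Garivier and Moulines (2011) of hiding a change in a poorly explored window, repeated over periods as in Wei, Hong, and Lu (2016). The new ingredient is a geometric sequence of gaps, which prevents monitoring at one scale from paying for monitoring at the others.

For static regret with graph feedback, Zimmert and Lattimore (2019) proved an $O(\sqrt{\alpha T\log^3K})$ bound for directed graphs, with no $\log T$ factor. Eldowa et al. (2023) and Chen, He, and Zhang (2023) studied the exact dependence on $\log K$. The latter show that large cliques contribute logarithmic factors, an effect that we also use. Kocák and Carpentier (2023) treat short horizons. Concatenating stationary stochastic instances at known times cannot give a lower bound above $O(\sqrt{\alpha LT\log K})$, by Theorem 3(b) below. To our knowledge, no earlier lower bound for our problem exceeds this order.

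The closest work in spirit is by Wen, Han, and Zhou (2024). They introduced the quantities $\beta_d$ defined below and proved an $\Omega(\sqrt{\beta_dT})$ lower bound for contextual bandits with $d$ observed contexts. We borrow their parameter and their greedy covering idea. Our problem has no contexts: one unobserved change point does the work of logarithmically many of them.

PATROL combines several known devices. These are successive elimination (Even-Dar, Mannor, and Mansour 2006), gap-dependent checks of eliminated arms (Auer, Gajane, and Ortner 2019), two restart tests in the style of Wei and Luo (2021), and the CUSUM statistic (Page 1954) with a data-dependent sampling rate (Banerjee and Veeravalli 2013). Covering eliminated arms in order of increasing gap is the idea behind the ComputeW routine of Lu, Hu, and Zhang (2021).

## 3 Preliminary

Let $G$ be a directed graph on $[K]$, with $K\ge2$. Write $\mathcal N(u)$ for $u$ together with its out-neighbors, and $\mathcal N(S)=\bigcup_{u\in S}\mathcal N(u)$. The graph is *complete* if $\mathcal N(u)=[K]$ for all $u$. In round $t$ the learner plays $a_t$ and observes $r_t(v)$ for all $v\in\mathcal N(a_t)$.

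Rewards lie in $[0,1]$, are independent across arms and rounds, and have means $\mu_t(v)$. Their distributions are fixed in advance and are constant on each of at most $L$ intervals, called *segments*. Thus $L=2$ allows one change. With $\mu_t^*=\max_v\mu_t(v)$, the dynamic regret is

$$\mathrm{DR}(T)=\sum_{t=1}^T\big(\mu_t^*-\mu_t(a_t)\big).$$

Let $\mathcal R(G,L,T)$ be the minimax value of $\mathbb E[\mathrm{DR}(T)]$ over randomized learners that know $G$, $L$, and $T$. We assume $T>L$ and put $D=\lceil\log(T/L)\rceil$. Logarithms are natural unless marked otherwise. The constants $c,C$ and those in $O,\Omega,\Theta$ are universal.

**Definition 1 (Independence and Acyclic Numbers).** The independence number $\alpha$ is the largest size of a set with no edge between distinct members. The acyclic number $\beta$ is the largest size of a set that contains no directed cycle, ignoring self-loops.

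**Definition 2 (Layered Independence Number; Wen, Han, and Zhou 2024).** $\beta_d$ is the maximum of $\sum_{j=1}^d|I_j|$ over disjoint, possibly empty, independent sets $I_1,\dots,I_d$ with no edge from $I_i$ to $I_j$ for $i<j$.

The definitions give

$$\alpha=\beta_1\le\beta_d\le\min\{\beta,\alpha d\},\qquad \beta_d\le\beta_{d+d'}\le\beta_d+\beta_{d'},\qquad \beta_d=\beta\ \text{ for }d\ge\beta.$$

Also, $\beta_2\ge2$ unless $G$ is complete. An undirected edge is a directed cycle of length two, so $\beta=\alpha$ on undirected graphs.

## 4 Warm-up: A Lower Bound for Every Graph

We first describe the idea on $\mathsf T_K$ with one change. Let arm $1$ be optimal, and let the gaps $\Delta_2,\dots,\Delta_K$ double from each arm to the next. Playing arm $u$ costs $\Delta_u$, and the gaps of all the arms it reveals sum to at most $2\Delta_u$. Hence, if the regret is $H$ and arm $v$ is observed $O_v$ times, then $\sum_v\Delta_vO_v\le2H$.

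Some arm $v$ is therefore observed only about $H/(K\Delta_v)$ times. A typical window of length $H/\Delta_v$ contains about $H^2/(KT\Delta_v^2)$ of these observations. If $H\ll\sqrt{KT}$, this is too few to notice that $v$ has become optimal by a margin $\Delta_v$. The missed change then costs about $H$.

The same argument works inside any acyclic subgraph. Full proofs are in the appendices.

**Theorem 1.** *Let $G$ be any graph, let $L\ge2$ and $d\ge1$, and put $P=\min\{(1+\alpha)^d,2^{\beta_d}\}$. If $T/L\ge\beta_dP^2$, then*

$$\mathcal R(G,L,T)\ge\frac1{400}\sqrt{(\beta_d-1)LT}.$$

*In particular, if $T/L\ge\beta4^\beta$, then $\mathcal R(G,L,T)\ge\frac1{400}\sqrt{(\beta-1)LT}$.*

**Remark 1.** The hard environments have Bernoulli rewards, and all their nonzero gaps are at least $1/(2P)$. For fixed $G$ and $d$, the gaps do not shrink with $T$.

## 5 Improved Lower Bound: Two Logarithms

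The warm-up places one arm on each gap scale, and about $\log(T/L)$ scales are available. When there are more arms, we place a block of $s$ arms on each scale. Noticing that an unknown member of a block has improved takes about $\log(1+s)$ times as many observations, even if the whole block is observed at once. The two effects multiply.

**Theorem 2.** *Let $1\le\alpha\le\beta\le K$ be integers with $\beta\ge2$. Suppose that $L\ge2$ and $T/L\ge(\alpha\log eK)^2$, and put $m=\min\{\beta,\alpha D\}$. There is a graph $G$ on $K$ arms, with independence number at most $\alpha$ and acyclic number at most $\beta$, such that*

$$\mathcal R(G,L,T)\ge\frac1{1200}\sqrt{mLT\log(eK/m)}.$$

*For $\alpha=1$ and $\beta=K$, one can take $G=\mathsf T_K$.*

## 6 Matching Algorithm: PATROL

To match Theorem 2, an algorithm cannot afford the usual $\log T$ factor in its rate of checking eliminated arms. PATROL checks them at a low rate, tolerates occasional false suspicions, and resolves each suspicion by sampling quickly.

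Fix $m\in[\beta_D,K]$ and set

$$\Lambda=m\log\frac{eK}m+\alpha\log(eK),\quad n=\Big\lceil\frac TL\Big\rceil,\quad R=\sqrt{\Lambda n},\quad M=\Big\lfloor\log_2\frac{\sqrt{n/\Lambda}}{24}\Big\rfloor .$$

The target regret is $O(LR)$. If $M<1$, then $T\le48LR$ and any play meets the target, so assume $M\ge1$. For $0\le j\le M$, put

$$\epsilon_j=2^{-j},\qquad g_j=\log\big(96K2^{M-j}n\epsilon_j^2\big),\qquad \ell=\log\frac{12K}m,\qquad \rho_j=\frac{\ell}{\epsilon_jR}.$$

**Exploring a set.** Every nonempty set $S$ carries a distribution $q_S$ under which each arm of $S$ is observed with probability at least $1/(2\alpha(S))$, where $\alpha(S)$ is the independence number of the induced subgraph (Lemma 2). We put $q_\varnothing=0$.

**State.** PATROL proceeds in *runs*, each divided into *stages*. Stage $k\le M$ lasts $n_k=\lceil6\alpha g_k/\epsilon_k^2\rceil$ rounds, and stage $M+1$ lasts until the run ends. The algorithm keeps an active set $A$. Each arm $v$ has a level $j(v)$, an estimate $\hat\mu(v)$, and a statistic $Z(v)$. An inactive arm is *suspect* if $Z(v)\ge\ell/\epsilon_{j(v)}$, and *dormant* otherwise.

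**The patrol.** Let $V_j$ be the set of inactive arms of level $j$. For $j=M,\dots,1$ in turn, put $W_j=V_j\setminus\mathcal N(I_{j+1}\cup\dots\cup I_M)$, and let $I_j$ be a maximum independent subset of $W_j$. The patrol is the measure

$$x=\sum_{j=1}^M\rho_j\big(2|I_j|\,q_{W_j}+\mathbf 1_{I_j}\big).\tag{1}$$

Its total mass is at most $1/3$, and it observes every arm of $V_j$ at rate at least $\rho_j$ (Lemma 3). Hence the probabilities in Algorithm 1 are well defined. The universal constant $C_1$ is fixed in Lemma 4.

**Algorithm 1: one run of PATROL.** A new run starts in the round after a run ends.

1. Set $A=[K]$ and $j(v)=\hat\mu(v)=Z(v)=0$ for all $v$.
2. For each stage $k=1,\dots,M+1$, compute $x$ by (1), and execute Steps 3–7 in every round $t$ of the stage. If $k\le M$, close the stage with Steps 8–9.
3. Put $\lambda_t=\max_{v\in[K]}\big(\hat\mu(v)+3\epsilon_{j(v)}\big)$, and let $S$ be the set of suspect arms.
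4. Draw $a_t$ from $x+\frac13q_S+\gamma q_A$, where $\gamma\ge\frac13$ makes the total mass one. Let $\pi_t(v)$ be the probability that this draw observes $v$.
5. *Record* every observed reward of an active or suspect arm. Record an observed reward of a dormant arm $v$ with probability $\rho_{j(v)}/\pi_t(v)$, using an independent coin.
6. For each recorded arm, set $Z(v)\leftarrow\max\{0,\ Z(v)+r_t(v)-\hat\mu(v)-2\epsilon_{j(v)}\}$.
7. End the run with an *alarm* if $Z(v)\ge g_{j(v)}/\epsilon_{j(v)}$ for some $v$, or if the sum of $\lambda_s-r_s(a_s)$ over the run exceeds $C_1R$. Otherwise, end the run if it has lasted $n$ rounds.
8. For each $v\in A$, set $j(v)=k$ and $Z(v)=0$, and let $\hat\mu(v)$ be the mean of its rewards recorded in this stage ($0$ if there are none).
9. Remove from $A$ every $v$ with $\hat\mu(v)<\max_{u\in A}\hat\mu(u)-4\epsilon_k$.

**Theorem 3.** *Let $G$ be any graph.*

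*(a) For every $m\in[\beta_D,K]$, PATROL satisfies*

$$\mathbb E[\mathrm{DR}(T)]\le C\sqrt{LT\big(m\log(eK/m)+\alpha\log(eK)\big)}.$$

*(b) A learner who is told the change times can achieve $\mathbb E[\mathrm{DR}(T)]\le C\sqrt{\alpha LT\log(eK)}$.*

Part (b) is ordinary elimination and is included for comparison. Combining part (a) with the lower bounds gives two characterizations.

**Corollary 1 (Worst-case graphs).** *Assume the hypotheses of Theorem 2 and $K\ge\alpha^2$. Over graphs on $K$ arms with independence number at most $\alpha$ and acyclic number at most $\beta$,*

$$\max_G\mathcal R(G,L,T)=\Theta\Big(\sqrt{mLT\log(eK/m)}\Big),\qquad m=\min\{\beta,\alpha D\}.$$

*For $\alpha=1$ and $\beta=K$, this is also the order of $\mathcal R(\mathsf T_K,L,T)$.*

**Corollary 2 (Every graph).** *Let $G$ be non-complete and $L\ge2$. If $T/L\ge(1+\alpha)^6$, then*

$$c\sqrt{\beta_DLT/\log(1+\alpha)}\le\mathcal R(G,L,T)\le C\sqrt{\beta_DLT\log(eK)}.$$

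*If $T/L\ge\beta4^\beta$, then $c\sqrt{\beta LT}\le\mathcal R(G,L,T)\le C\sqrt{\beta LT\log(eK)}$.*

**Remark 2.** Theorem 3(a) gives $O(\sqrt{\alpha LT\log(eK)})$ on undirected graphs and $O(\sqrt{\alpha LTD\log(eK)})$ on directed graphs, with no dependence on the gaps. The additional factor $\sqrt D$ is necessary in general: for $L=2$ and $K=T$ large, Theorem 2 gives $\Omega(\sqrt T\log T)$ on $\mathsf T_K$.

## 7 Conclusion and Future Work

A learner who may face a change must keep checking arms on every gap scale. On a directed graph, each scale can require its own independent set, and the costs add. The resulting complexity grows from the independence number to the acyclic number as the horizon lengthens.

Three questions remain. PATROL uses $L$, and we do not know whether the exact rate of Corollary 1 is attainable without it. The constant-factor match assumes $K\ge\alpha^2$, because of the term $\alpha\log(eK)$ in Theorem 3. Finally, PATROL as written computes maximum independent sets, and we have not sought an efficient implementation.

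## References

Alon, N.; Cesa-Bianchi, N.; Gentile, C.; Mannor, S.; Mansour, Y.; and Shamir, O. 2017. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.* 46(6).

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).

Auer, P.; Gajane, P.; and Ortner, R. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*.

Banerjee, T.; and Veeravalli, V. V. 2013. Data-efficient quickest change detection in minimax settings. *IEEE Trans. Inf. Theory* 59(10).

Chen, H.; He, Y.; and Zhang, C. 2023. On interpolating experts and multi-armed bandits. arXiv:2307.07264.

Eldowa, K.; Esposito, E.; Cesari, T.; and Cesa-Bianchi, N. 2023. On the minimax regret for online learning with feedback graphs. In *NeurIPS*.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

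Garivier, A.; and Moulines, E. 2011. On upper-confidence bound policies for switching bandit problems. In *ALT*.

Harutyunyan, A.; Le, T.-N.; Newman, A.; and Thomassé, S. 2018. Domination and fractional domination in digraphs. *Electron. J. Combin.* 25(3).

Kocák, T.; and Carpentier, A. 2023. Online learning with feedback graphs: The true shape of regret. In *ICML*.

Lu, S.; Hu, Y.; and Zhang, L. 2021. Stochastic bandits with graph feedback in non-stationary environments. In *AAAI*.

Mannor, S.; and Shamir, O. 2011. From bandits to experts: On the value of side-observations. In *NeurIPS*.

Motzkin, T. S.; and Straus, E. G. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.

Page, E. S. 1954. Continuous inspection schemes. *Biometrika* 41.

Wei, C.-Y.; Hong, Y.-T.; and Lu, C.-J. 2016. Tracking the best expert in non-stationary stochastic environments. In *NeurIPS*.

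Wei, C.-Y.; and Luo, H. 2021. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*.

Wen, Y.; Han, Y.; and Zhou, Z. 2024. Stochastic contextual bandits with graph feedback: From independence number to MAS number. arXiv:2402.18591.

Zhang, M. 2026. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

Zimmert, J.; and Lattimore, T. 2019. Connections between mirror descent, Thompson sampling and the information ratio. In *NeurIPS*.

## A Proof of Theorem 1

Both lower bounds follow from one lemma. A *$(b,s)$-ladder* consists of disjoint blocks of arms $B_1,\dots,B_b$, each of size at least $s\ge1$, a *leader* $o$ outside the blocks, and numbers $\Delta_1,\dots,\Delta_b\in(0,1/4]$. Define $\Delta(o)=0$, $\Delta(u)=\Delta_i$ for $u\in B_i$, and $\Delta(u)=1/2$ for all other arms. We require

$$\sum_{i:\ \mathcal N(u)\cap B_i\ne\varnothing}\Delta_i\le2\Delta(u)\qquad\text{for every arm }u.\tag{2}$$

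**Lemma 1.** *Let $L\ge2$ and $\Gamma=b\log(1+s)$. If $G$ has a $(b,s)$-ladder with $\min_i\Delta_i\ge\frac14\sqrt{\Gamma L/T}$, then $\mathcal R(G,L,T)\ge\sqrt{\Gamma LT}/320$.*

*Proof.* Fix an integer $n\ge T/L$ and put $H=\sqrt{\Gamma n}/128$, so that $\Delta_i\ge32H/n$ for all $i$. We first show that every learner has expected regret at least $H$ in some $n$-round environment with at most two segments.

Let $\mathbb P_0$ be the stationary environment with Bernoulli rewards of mean $1/2-\Delta(u)$. We may assume that the expected regret under $\mathbb P_0$ is below $H$.

*A neglected window.* Let $O_i$ count the rounds in which at least one arm of $B_i$ is observed. Summing (2) over the played arms gives $\sum_i\Delta_i\mathbb E_0O_i\le2H$. So some block $B=B_i$, with $\Delta=\Delta_i$, satisfies $\mathbb E_0O_i\le2H/(b\Delta)$.

Put $w=\lceil4H/\Delta\rceil\le n$. There are at least $n/(2w)$ disjoint windows of $w$ consecutive rounds. In one of them, the number $O$ of rounds that observe an arm of $B$ satisfies $\mathbb E_0O\le4wH/(nb\Delta)$. Put

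$$q=\Big\lfloor\frac{16wH}{nb\Delta}\Big\rfloor .$$

Markov's inequality gives $\mathbb P_0(O\le q)\ge3/4$. Since $\Delta\ge32H/n$, we have $q\le w/2$. If $w=1$ then $q=0$, and otherwise $w\le8H/\Delta$. In both cases

$$\Delta^2q\le\frac{128H^2}{nb}=\frac{\log(1+s)}{128}.\tag{3}$$

*A hidden change.* For $v\in B$, let $\mathbb P_v$ agree with $\mathbb P_0$, except that $v$ has mean $1/2+\Delta$ from the start of this window onward.

Generate the rewards of $B$ inside the window from a list of independent vectors in $\{0,1\}^B$. Use the next vector whenever the played arm observes an arm of $B$. This does not alter the law of the observations. The event $\{O\le q\}$ is determined by the first $q$ vectors and by independent randomness whose law is the same in all these environments.

Let $Q_0$ and $Q_v$ be the laws of the first $q$ vectors. For one changed coordinate, the chi-square divergence is

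$$\kappa=\frac{4\Delta^2}{1/4-\Delta^2}\le22\Delta^2 .$$

Under $Q_0$, the likelihood ratios $dQ_v/dQ_0$ for distinct $v$ are independent. Each has mean $1$ and second moment $(1+\kappa)^q$. By (3),

$$\chi^2\Big(\frac1{|B|}\sum_{v\in B}Q_v\,\Big\|\,Q_0\Big)=\frac{(1+\kappa)^q-1}{|B|}\le\frac{(1+s)^{1/4}-1}{s}\le\frac14 .$$

Total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac14$, so some $v$ has $\mathbb P_v(O\le q)\ge1/2$. On this event, $v$ is played at most $w/2$ times in the window, and every other play there costs at least $\Delta$. The expected regret under $\mathbb P_v$ is therefore at least $\Delta w/4\ge H$.

*Repetition.* Take $J=\lfloor L/2\rfloor\ge L/3$ periods, each of length $n=\lfloor T/J\rfloor\ge T/(2J)\ge T/L$. Choose their environments in order. Once the earlier ones are fixed, the earlier history is merely internal randomness of the learner for the next period, so the one-period bound applies. Keep the last distributions in any leftover rounds. The resulting environment is fixed in advance and has at most $2J\le L$ segments. Its expected regret is at least

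$$\frac{J\sqrt{\Gamma n}}{128}\ge\frac{\sqrt{\Gamma LT/6}}{128}\ge\frac{\sqrt{\Gamma LT}}{320}.\qquad\square$$

We now prove Theorem 1. We may assume $\beta_d\ge2$. Take sets attaining $\beta_d$ and discard the empty ones, leaving $I_1,\dots,I_h$. Choose a leader $o\in I_1$, and make every other arm of $\bigcup_jI_j$ a block of size one. Put

$$P_j=\prod_{i<j}(1+|I_i|),\qquad P_*=P_{h+1}\le P,$$

and give the blocks in $I_j$ the gap $P_j/(2P_*)$. These gaps lie in $[1/(2P),1/4]$.

To check (2), note that $\sum_{i<j}|I_i|P_i=P_j-1$ by telescoping.

- The leader observes no block.
- Any other $u\in I_j$ observes only its own block and blocks in earlier layers. Their gaps sum to at most $(2P_j-1)/(2P_*)\le2\Delta(u)$.
- For an arm outside the layers, the sum is at most $(P_*-1)/(2P_*)\le1/2$.

We have a ladder with $\Gamma=(\beta_d-1)\log2$. The hypothesis $T/L\ge\beta_dP^2$ gives $\frac14\sqrt{\Gamma L/T}\le1/(4P)$, so Lemma 1 applies. Since $\sqrt{\log2}/320\ge1/400$, the bound follows. The last assertion is the case $d=\beta$. $\square$

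## B Proof of Theorem 2

Put

$$d=\lceil D/5\rceil,\qquad b=\min\{\beta-1,\alpha d\},\qquad s=\lfloor(K-1)/b\rfloor .$$

Then $m/5\le b\le m$ and $s\ge1$. Set one arm aside as the leader, and split the rest into $b$ blocks of size at least $s$. Arrange the blocks in at most $\alpha$ chains of at most $d$ blocks each.

The leader observes only itself. An arm in a block observes that block, all later blocks of its chain, and the leader. An independent set has at most one arm in each chain, and the leader is adjacent to every other arm. So the independence number is at most $\alpha$. An acyclic set has at most one arm in each block, so the acyclic number is at most $b+1\le\beta$.

Give the $j$-th block of each chain the gap $2^{-j-1}$. Condition (2) follows by summing a geometric series.

We next check the gap condition of Lemma 1. Since $d-1\le\frac15\log(T/L)$, we have $8^{d-1}\le\sqrt{T/L}$. Moreover,

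$$\Gamma\le\alpha d\log K\le2^{d-1}\sqrt{T/L}.$$

Hence $4^{d-1}\Gamma\le T/L$, which says that $2^{-d-1}\ge\frac14\sqrt{\Gamma L/T}$.

Finally, $1+s=\lceil K/b\rceil\ge\max\{2,K/m\}$. Therefore $\log(eK/m)\le2.5\log(1+s)$, and $\Gamma\ge m\log(eK/m)/12.5$. Lemma 1 gives the claim, because $320\sqrt{12.5}<1200$.

For $\alpha=1$ and $\beta=K$ there is one chain. Number the arms in order of increasing gap, starting from the leader. Then $\mathsf T_K$ is a subgraph of the constructed graph, and deleting edges preserves (2). $\square$

## C Proof of Theorem 3

The definition of $M$ gives $24\sqrt{\Lambda/n}\le\epsilon_M<48\sqrt{\Lambda/n}$ and $M\le D$. Also $1\le\Lambda\le2K^2$, $\ell\ge1$, and $m\ell\le2.5\Lambda$. It follows that $n\epsilon_j^2\ge1$ and $2\le g_j=O(\log(eK)+M-j)$. Consequently,

$$n\epsilon_M\le48R,\qquad\frac\Lambda{\epsilon_M}\le\frac R{24},\qquad\sum_{j=0}^M\frac{\alpha g_j}{\epsilon_j}=O\Big(\frac{\alpha\log(eK)}{\epsilon_M}\Big)=O(R).\tag{4}$$

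We use Hoeffding's lemma, $\mathbb Ee^{\eta X}\le e^{\eta\mathbb EX+\eta^2/8}$ for $X$ in an interval of length one, and the inequality $e^{-7y/8}\le1-y/2$ for $y\in[0,1]$.

The first lemma is the fractional domination bound of Harutyunyan et al. (2018). We include a short proof.

**Lemma 2.** *Every nonempty $S\subseteq[K]$ carries a distribution $q_S$ with $\sum_{u:\,v\in\mathcal N(u)}q_S(u)\ge1/(2\alpha(S))$ for all $v\in S$.*

*Proof.* Let $U_{uv}=\mathbf 1\{v\in\mathcal N(u)\}$ for $u,v\in S$, and let $E$ be the adjacency matrix of the underlying undirected graph on $S$. The theorem of Motzkin and Straus (1965) states that $y^\top(I+E)y\ge1/\alpha(S)$ for every distribution $y$ on $S$. Since $U+U^\top\ge I+E$ entrywise, $y^\top Uy\ge1/(2\alpha(S))$. Thus $\min_y\max_qq^\top Uy\ge1/(2\alpha(S))$, and the minimax theorem supplies $q_S$. $\square$

**Lemma 3.** *The patrol (1) is supported on the inactive arms and satisfies*

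$$\sum_{u:\,v\in\mathcal N(u)}x(u)\ge\rho_j\quad(v\in V_j),\qquad x([K])\le\frac13,\qquad\sum_j\epsilon_jx(V_j)\le\frac{3m\ell}R .$$

*Proof.* If $v\in W_j$, the first inequality follows from Lemma 2. Otherwise $v\in\mathcal N(I_i)$ for some $i>j$, and every arm of $I_i$ has mass at least $\rho_i\ge\rho_j$.

The sequence $I_M,\dots,I_1$ is admissible in Definition 2, so $\sum_j|I_j|\le\beta_M\le m$. We have $x(V_j)=3\rho_j|I_j|$, which gives the third inequality. By (4), it also gives $x([K])\le3m\rho_M\le7.5/24<1/3$. $\square$

Thus, given the past, an active or suspect arm is recorded with probability at least $1/(6\alpha)$. A dormant arm of level $j$ is recorded with probability exactly $\rho_j$. Whether an arm is recorded is conditionally independent of the current rewards.

**Lemma 4.** *For a sufficiently large universal $C_1$, a run in a stationary environment ends with an alarm with probability at most $1/2$.*

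*Proof.* **Estimation errors.** Call a completed stage $k$ *faulty* if some estimate formed at its end has error above $\epsilon_k$. Fix an arm $v$ that is active in stage $k$, and let $\xi_t$ indicate that it is recorded. For either sign, put

$$X_t=\xi_t\big(\pm(r_t(v)-\mu(v))-\epsilon_k\big).$$

Given the past,

$$\mathbb Ee^{4\epsilon_kX_t}\le1-\frac{1-e^{-2\epsilon_k^2}}{6\alpha}\le e^{-\epsilon_k^2/(6\alpha)}.$$

Hence the probability that the stage is completed with $\sum_tX_t\ge0$ is at most $e^{-g_k}$. If both sums are negative, then $v$ was recorded and its error is below $\epsilon_k$. So stage $k$ is faulty with probability at most $2Ke^{-g_k}$. These bounds sum to at most $1/24$.

Let $\tau$ be the last round of the run or of its first faulty stage, whichever comes first. In rounds $t\le\tau$, every estimate in use satisfies $|\hat\mu(v)-\mu(v)|\le\epsilon_{j(v)}$. In particular, an optimal arm is still active. Step 9 then gives the following facts in stage $k$:

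- Active arms have gap at most $6\epsilon_{k-1}$, and arms in $V_j$ have gap at most $12\epsilon_j$.
- Every $v\in V_j$ has $\hat\mu(v)+3\epsilon_j\le\mu^*$. Therefore $\mu^*\le\lambda_t\le\mu^*+4\epsilon_{k-1}$.

**The statistics $Z$.** Fix an arm $v$ and a level $j$, and write $\epsilon=\epsilon_j$. Condition on the history before the first round $t\le\tau$ in which $v$ has level $j$, if there is one. The increment $X=r_t(v)-\hat\mu(v)-2\epsilon$ has mean in $[-3\epsilon,-\epsilon]$, so $\mathbb Ee^{\epsilon X}\le1-\epsilon^2/2$.

Let $\phi(z)=e^{\epsilon z}-1-\epsilon z$. Then $0\le\phi(\max\{0,z\})\le\phi(z)$ for all real $z$. A record made when $Z(v)=z$ therefore changes $\phi(Z(v))$, in expectation, by at most

$$e^{\epsilon z}\big(\mathbb Ee^{\epsilon X}-1\big)-\epsilon\,\mathbb EX\le\epsilon^2\big(3-\tfrac12e^{\epsilon z}\big).$$

Suppose that $v$ is recorded $N\le n$ times at this level up to round $\tau$, and let $z_i$ be the statistic after the $i$-th record, with $z_0=0$. Summing the drifts gives

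$$\mathbb E\phi(z_N)+\frac{\epsilon^2}2\,\mathbb E\sum_{i=0}^{N-1}e^{\epsilon z_i}\le3\epsilon^2\,\mathbb EN.\tag{5}$$

We use (5) twice. First, if $v$ triggers an alarm at this level by round $\tau$, then $\phi(z_N)\ge e^{g_j}-1-g_j\ge e^{g_j}/2$. This has probability at most

$$6n\epsilon_j^2e^{-g_j}=\frac1{16K2^{M-j}}.$$

The sum over all $v$ and $j$ is at most $1/8$.

Second, suppose that $v$ is inactive at this level. Write $N=F+F'$, where $F$ counts the records made while $v$ is suspect. By (5), $e^\ell\,\mathbb EF\le6(\mathbb EF+\mathbb EF')$. Since $e^\ell=12K/m\ge12$,

$$\mathbb EF\le\frac mK\,\mathbb EF'\le\frac mK\rho_jn.$$

Every play of a suspect arm is a record of that arm, and an arm becomes inactive at most once per run. So the expected regret of all plays of suspect arms up to $\tau$ is at most

$$K\cdot12\cdot\frac mK\cdot\frac{\ell n}{R}\le30R .$$

**The reward test.** Let $Y=\sum_{t\le\tau}(\lambda_t-\mu(a_t))$, whose terms are nonnegative. We bound $\mathbb EY$ in three parts.

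- Draws from $q_S$ cost at most $30R$, as just shown.
- Draws from $x$ cost at most $12n\cdot3m\ell/R\le90R$, by Lemma 3.
- Draws from $q_A$, together with the terms $\lambda_t-\mu^*$, cost at most $10\epsilon_{k-1}$ per round of stage $k$. By (4), their total is at most $20\sum_{k\le M}\epsilon_kn_k+10n\epsilon_M=O(R)$.

Hence $\mathbb EY\le C_0R$ for a universal $C_0$ that does not depend on $C_1$. Set $C_1=8C_0+2$. By Markov's inequality, $Y>8C_0R$ has probability at most $1/8$.

The martingale $\sum_t(\mu(a_t)-r_t(a_t))$ has variance at most $n/4\le R^2/4$. By Kolmogorov's maximal inequality, it exceeds $2R$ during the run with probability at most $1/16$. Outside these two events, the reward test in Step 7 does not fire by round $\tau$.

The total alarm probability is at most $\frac1{24}+\frac18+\frac18+\frac1{16}<\frac12$. $\square$

The next lemma does not assume that the estimates are accurate.

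**Lemma 5.** *Condition on any history before a round $t_0$. Let $\mathcal J$ consist of the rounds from $t_0$ until the current run or the current segment ends, whichever is first. Then $\mathbb E\sum_{t\in\mathcal J}(\mu_t^*-\lambda_t)\le CR$.*

*Proof.* Let $v$ be an optimal arm of the segment, with mean $\mu^*$. Let $\mathcal J_j$ be the interval of rounds in $\mathcal J$ during which $v$ has level $j$. If it is nonempty, condition on the history before it starts, and put

$$\delta=\mu^*-\hat\mu(v)-2\epsilon_j .$$

On $\mathcal J_j$ we have $\mu^*-\lambda_t\le\delta-\epsilon_j$. So we may assume $\epsilon_j<\delta\le1$, and it suffices to bound $\delta\,\mathbb E|\mathcal J_j|$.

*Active or suspect rounds.* Each record raises $Z(v)$ by at least $\delta$ in expectation. By Step 7, $0\le Z(v)\le g_j/\epsilon_j+1\le2g_j/\epsilon_j$. The expected number of records is thus at most $2g_j/(\epsilon_j\delta)$. While $v$ is active or suspect, it is recorded with probability at least $1/(6\alpha)$. These rounds therefore contribute at most $12\alpha g_j/\epsilon_j$. By (4), the sum over $j$ is $O(R)$.

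*Dormant rounds.* Put $\eta=\epsilon_j/\ell\le\delta$. The increment $X$ has mean $\delta$, so $\mathbb Ee^{-\eta X}\le1-\eta\delta/2$. Taking the maximum with zero only increases $Z(v)$. Hence $e^{-\eta Z(v)}$ is a supermartingale on $\mathcal J_j$ with values in $[0,1]$.

In a dormant round, $\eta Z(v)<1$, and a record occurs with probability $\rho_j=1/(\eta R)$. The supermartingale then falls by at least $\delta/(2eR)$ in expectation. So the expected number of dormant rounds is at most $2eR/\delta$, and they contribute at most $2eR$. This cost arises for at most one $j$, because an inactive arm keeps its level until the run ends. $\square$

*Proof of part (a).* Let $Q$ be the number of runs. Call a run *short* if it ends with an alarm inside the segment in which it began. Until that segment ends, the run behaves as in a stationary environment. By Lemma 4, each run is therefore short with conditional probability at most $1/2$.

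Every other run either lasts $n$ rounds or contains the last round of a segment. There are at most $T/n+L\le2L$ such runs. Hence $\mathbb EQ\le2L+\frac12\mathbb EQ$, so $\mathbb EQ\le4L$.

Now write

$$\mathbb E[\mathrm{DR}(T)]=\mathbb E\sum_{t=1}^T(\mu_t^*-\lambda_t)+\mathbb E\sum_{t=1}^T\big(\lambda_t-r_t(a_t)\big).$$

Runs and segments cut the horizon into at most $Q+L$ pieces. Whether a piece starts in round $t$ is determined before that round. Applying Lemma 5 at the start of each piece bounds the first term by $CR\,\mathbb E(Q+L)$.

Since $\lambda_t\le3$, Step 7 bounds the second term by $(C_1R+3)\,\mathbb EQ$. The total is $O(LR)=O(\sqrt{\Lambda LT})$, because $n\le2T/L$. $\square$

*Proof of part (b).* On a segment of known length $n$, use the parameters above with this $n$ and with $m=\alpha$. If $M<1$, the regret is at most $n\le48R$. Otherwise, run the elimination stages, always drawing from $q_A$, with no patrol and no alarms.

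The estimation bounds in Lemma 4 still hold, so the rounds up to $\tau$ cost $O(R)$. If stage $k$ is the first faulty stage, every arm played afterward was active in stage $k$ and has gap at most $12\epsilon_k$. The additional expected regret is at most

$$\sum_{k=1}^M2Ke^{-g_k}\cdot12\epsilon_kn=\sum_{k=1}^M\frac1{4\cdot2^{M-k}\epsilon_k}\le\frac1{\epsilon_M}\le R .$$

The segment thus costs $O(\sqrt{\alpha n\log(eK)})$. Summing over segments with the Cauchy–Schwarz inequality proves the claim. $\square$

## D Proofs of the Corollaries

*Proof of Corollary 1.* The lower bound is Theorem 2. For the upper bound, every graph in the class has $\beta_D\le m\le K$, so Theorem 3(a) applies. The function $y\log(eK/y)$ increases on $(0,K]$. Since $K\ge\alpha^2$ and $m\ge\alpha$,

$$\alpha\log(eK)\le2\alpha\log(eK/\alpha)\le2m\log(eK/m).\qquad\square$$

*Proof of Corollary 2.* Both upper bounds follow from Theorem 3(a) with $m=\beta_D$, since $\alpha\le\beta_D\le\beta$. The second lower bound is Theorem 1, with $\beta-1\ge\beta/2$.

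For the first lower bound, take

$$d=\Big\lfloor\frac{\log(T/L)}{3\log(1+\alpha)}\Big\rfloor\ge2 .$$

Then $2\le\beta_d\le\alpha d\le(1+\alpha)^d$, so $\beta_dP^2\le(1+\alpha)^{3d}\le T/L$. Theorem 1 gives $\mathcal R(G,L,T)\ge c\sqrt{\beta_dLT}$. Finally, subadditivity gives $\beta_D\le\lceil D/d\rceil\beta_d\le14\log(1+\alpha)\,\beta_d$. $\square$
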